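# Averaged Annealed Langevin Dynamics Slows Down Discontinuously at the Algorithmic Threshold for Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study order-three tensor PCA from the viewpoint of an observer who watches a Langevin trajectory but never sees the tensor. Das and Schramm showed that restarting the dynamics from its ergodic average recovers the signal above the algorithmic threshold $\lambda_{\mathrm{ALG}}\asymp N^{1/4}$. Khoury showed that the optimal time in this regime is $\Theta(N^2/\lambda^4)$, which is linear in $N$ at the threshold. The threshold is a conjectured barrier to *efficient computation*, so an observer with unlimited computing power has no evident reason to notice it.

We prove that such an observer does notice it. For $1\le\lambda\le N^{1/4}/\log^3N$, recovery takes time $\widetilde\Omega(N^2/\lambda^3)$ under any adaptive schedule of bounded inverse temperatures, with polynomially many adaptive restarts, and using any statistic of the trajectory. The optimal time therefore jumps from $N$ to at least $N^{5/4-o(1)}$ as $\lambda$ crosses the threshold. The result uses no complexity assumption. We also show that time $O(N^2/\lambda^{8/3})$ suffices below the threshold.

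## 1 Introduction

Tensor principal components analysis (tensor PCA), introduced by Richard and Montanari [RM14], asks for a vector hidden in a Gaussian tensor. We consider the order-three problem on $\mathcal S_N=\{x\in\mathbb R^N:\|x\|^2=N\}$. The planted vector $x^\star$ is uniform on $\mathcal S_N$, and $G$ is the symmetrization of a tensor with i.i.d. $\mathcal N(0,1)$ entries. The tensor, its Hamiltonian and the correlation are

$$
Y=\frac{\lambda}{N}(x^\star)^{\otimes3}+G,\qquad H(x)=\frac1N\langle Y,x^{\otimes3}\rangle,\qquad m(x)=\frac1N\langle x,x^\star\rangle .
$$

Spherical Langevin dynamics at inverse temperature $\beta$ is the diffusion

$$
dX_t=\Big(\beta\,Q_{X_t}\nabla H(X_t)-\frac{N-1}{2N}X_t\Big)dt+Q_{X_t}\,dB_t,\qquad Q_x=I-\frac{xx^\top}{\|x\|^2}. \tag{1.1}
$$

Exhaustive search attains constant correlation once $\lambda$ is a large constant [RM14]. Polynomial-time algorithms are known for $\lambda\gtrsim\lambda_{\mathrm{ALG}}\asymp N^{1/4}$, and low-degree lower bounds suggest that the exponent cannot be improved [HSS15, KWB19]. Plain Langevin dynamics from a random start is known to succeed only above the larger scale $N^{1/2}$ [BGJ20].

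Averaging closes the gap between these two scales. The effect was predicted in [BCR20] and studied further in [WDL26]. Das and Schramm [DS26a, DS26b] proved that a chain restarted from its own ergodic average, at a lower temperature, recovers $x^\star$ for all $\lambda\gtrsim\lambda_{\mathrm{ALG}}$.

Khoury [Kho26] then determined the time this takes. For $C N^{1/4}\le\lambda=o(\sqrt{N/\log N})$, time $O(N^2/\lambda^4)$ at a small fixed inverse temperature, with one restart, gives correlation $1-o(1)$. No observer of the trajectory is faster by more than a constant factor. Below the threshold, the lower bounds of [Kho26] reach time of order $N$.

A long enough trajectory determines $Y$, so some statistic of it recovers the signal well below $\lambda_{\mathrm{ALG}}$. Moreover, the formula $N^2/\lambda^4$ has no singularity at the threshold. This leads to the following question.

> *If the ergodic average may be replaced by any statistic, however expensive, does the algorithmic threshold still affect how long the chain must run?*

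We show that it does: the exponent of the optimal running time is discontinuous there. Earlier unconditional lower bounds for tensor PCA include those of Dudeja and Hsu, which restrict the algorithm to statistical queries [DH21] or bound its memory [DH24]. We restrict only how much of the dynamics is observed.

### 1.1 Our Results

We consider every algorithm of the following form, where $A$ is an arbitrary constant.

> **Algorithm 1 (Steered Langevin Dynamics).**
> **Parameters:** a deterministic partition of a time interval of length at most $N^A$ into at most $N^A$ slots.
> 1. At the start of each slot, choose a position in $\mathcal S_N$ and an inverse temperature in $[0,N^A]$. Both may depend arbitrarily on the trajectory so far and on private randomness.
> 2. Run (1.1) from that position, at that inverse temperature, until the slot ends.
>
> **Output:** any function $\widehat x\in\mathcal S_N$ of the trajectory and the private randomness.

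The algorithm has no other access to $Y$. Its *cost* is at most $T$ if $\int\beta_t^2\,dt\le T$ on every run. For bounded inverse temperatures the cost is at most a constant times the running time, so a lower bound on cost is a lower bound on time. Both algorithms of [DS26b] and the one-restart algorithm of [Kho26] have this form.

**Theorem 1.1 (Informal).** *Let $1\le\lambda\le N^{1/4}/\log^3N$. With high probability, steered Langevin dynamics of cost at most $N^2/(\lambda^3\log^{10}N)$ has output correlation $o(1/\lambda)$.*

Correlation of order $1/\lambda$ is what Langevin dynamics needs to escape the equator [DS26b, Section 2.1]. So Theorem 1.1 rules out even a warm start. Our second result shows that the truth is not much larger.

**Theorem 1.2 (Informal).** *Let $1\ll\lambda\le N^{1/4}$. Steered Langevin dynamics with $\beta=1$ and exponential-time post-processing attains correlation $1-o(1)$ in time $O(N^2/\lambda^{8/3})$.*

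Up to logarithmic factors, the resulting phase diagram is as follows.

| Signal strength | Optimal time | Limit at the threshold |
|---|---|---|
| $N^{1/4}\lesssim\lambda\ll N^{1/2}$ | $N^2/\lambda^4$ [Kho26] | $N$ |
| $1\ll\lambda\ll N^{1/4}$ | between $N^2/\lambda^3$ and $N^2/\lambda^{8/3}$ (this work) | between $N^{5/4}$ and $N^{4/3}$ |

In particular, lowering $\lambda$ from $CN^{1/4}$ to $N^{1/4}/\log^3N$ raises the optimal cost from $O(N)$ to at least $N^{5/4}/\log N$.

**Remark 1.3.** The proof applies to every algorithm that sees $Y$ through gradients with Gaussian noise (Definition 3.1). It does not cover noiseless gradients or tensors of order greater than three. We also leave open the exact exponent between $5/4$ and $4/3$.

### Organization

Section 2 outlines the argument. Section 3 reduces Langevin dynamics to a query model and collects standard tools. Section 4 introduces a better-informed observer and shows that her posterior is nearly log-concave. Section 5 controls her posterior mean by reverse planting. Sections 6 and 7 state and prove formal versions of Theorems 1.1 and 1.2.

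## 2 Proof Sketch

This section is heuristic and is not used in the proofs. Write $L=N/\lambda^2$.

### 2.1 The Cost of Reverse Planting

Measure what is known about $x^\star$ by the squared norm $s$ of its posterior mean. A warm start corresponds to $s\approx L$. One round of gradient information changes $s$ to roughly $(N+s^2)/L$. The first term comes from the average gradient of [DS26b], and the second from the gradient at the current estimate. This recursion has a stable fixed point far below $L$ exactly when $L\gg\sqrt N$, that is, when $\lambda\ll\lambda_{\mathrm{ALG}}$.

Stability is not enough, because a set of candidates of exponentially small posterior mass could grow until it dominates. The reverse planting trick of [DS26b] gives a way to exclude this. One proves that an event is very unlikely when there is no signal, and then pays for the change of measure. Without signal, a warm start has probability $e^{-\Theta(L)}$. A trajectory of cost $T$ typically carries about $T/L$ nats of information on $x^\star$. The change of measure is therefore affordable up to $T\approx L^2=N^2/\lambda^4$, which is the balance identified in [Kho26].

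To prove a jump we must go polynomially further. The danger is real: the algorithm of Theorem 1.2 works by making an exponentially small set take over the posterior.

### 2.2 An Informed Observer

We introduce a fictitious observer who sees everything the algorithm sees. Whenever the algorithm queries a direction $x$, she also gets a faint noisy reading of $\langle x,x^\star\rangle$. These hints add curvature to her posterior in the directions the algorithm has probed, enough to make it nearly log-concave. This is a form of stochastic localization [Eld13]. The use of Gaussian side information to obtain log-concavity is familiar from sampling; see for example [EMS22].

She knows far more than a warm start, since her posterior mean can have squared norm $R\approx T/L\gg L$. However, she does not choose the queries. If they stay nearly orthogonal to her mean, her predictions of the answers differ from pure noise by only $R^2/N$ nats in total. Reverse planting *her posterior* therefore costs $R^2/N$ rather than $T/L$. This is affordable up to $T\approx L\sqrt{NL}=N^2/\lambda^3$.

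### 2.3 Keeping the Queries Away from Her Mean

Fix the algorithm's data. The possible hint sequences produce a population of posterior means, and each member moves in small steps. We must show that no subpopulation of mass $e^{-o(L)}$ has an average of squared norm comparable to $L$.

A replica inequality shows that the recursion of Section 2.1 constrains all such subpopulations simultaneously. So the population is still spread out after every member has moved a distance $o(\sqrt L)$, apart from a small additive loss in the exponent. An induction over these moves keeps it spread out until the end. Finally, a greedy argument shows that a typical member, after a short vector is removed, is nearly orthogonal to every query. This is the property assumed in Section 2.2, and a stopping argument closes the loop.

## 3 Notation and Preliminaries

The letters $c,C$ denote positive universal constants, and $N$ is large in terms of $A$. Asymptotic statements are uniform over algorithms and over $\lambda$. A quantity is *negligible* if it is at most $e^{-c\log^2N}$. Polynomial multiples of negligible quantities are negligible.

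For tensors, $\|\cdot\|$ is the Frobenius norm and $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. Thus $G$ is a standard Gaussian vector in the space of symmetric tensors. For a positive semidefinite operator $M$ on that space, write $\|E\|_M=\|M^{1/2}\operatorname{Sym}E\|$. We write $\nu(f)$ for $\int f\,d\nu$.

### 3.1 Noisy Gradient Queries

**Definition 3.1.** A *query algorithm with budget $T$* makes $n\le N^A$ queries. Using the earlier answers, it chooses a unit vector $x_i$ and a weight $b_i\in[0,N^{-5}]$, subject to $\sum_ib_i^2\le T$. It receives $b_iY(x_i,x_i,\cdot)+z_i$, where the $z_i\sim\mathcal N(0,I_N)$ are independent. It then outputs a unit vector $x_{n+1}$.

**Lemma 3.2 (Discretization).** *Let $\lambda\le N^{1/4}$. For every steered Langevin algorithm of cost $T$, there is a randomized query algorithm with budget $9T$ (and a larger constant $A$) such that the laws of $(x^\star,\widehat x)$ and $(x^\star,\sqrt Nx_{n+1})$ are at total variation distance $o(1)$.*

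*Proof.* Put $\bar X_t=X_t/\sqrt N$ and $d\mathcal Y_t=3\beta_tY(\bar X_t,\bar X_t,\cdot)\,dt+dB_t$. Within a slot, (1.1) reads $dX_t=Q_{X_t}d\mathcal Y_t-\frac{N-1}{2N}X_t\,dt$. So the trajectory is a function of $\mathcal Y$ and the private randomness, and this function does not involve $Y$.

Cut the slots into steps of length at most $h$. In the drift of $\mathcal Y$, freeze $\bar X_t$ at its value at the start of each step. On a step of length $h'$, the increment of the frozen process is $\sqrt{h'}$ times the answer to a query of weight $3\beta_t\sqrt{h'}$. Given this increment, the path is a Brownian bridge. Hence a query algorithm simulates the frozen process exactly.

Given $Y$, the mean squared displacement of $\bar X_t$ within a step is at most $C(h+h^2N^{2A}\|Y\|^2)$. By Girsanov's theorem, the relative entropy between the frozen and the true process is at most $CN^{3A}\|Y\|^2$ times this quantity. Since $\mathbb E\|Y\|^4\le CN^6$, it suffices to take $h$ to be a large negative power of $N$. ∎

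From now on we condition on the private randomness, so the algorithm is deterministic. The next lemma is the Kalman filter. Its use for adaptive queries follows [SER18, Kho26].

**Lemma 3.3 (Innovations).** *Let $Y=\theta+G$ with $\theta$ symmetric. The answers can be transformed, causally and invertibly and without knowledge of $\theta$, into*

$$
y_i=D_i\theta+\xi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,I_N),
$$

*where the linear map $D_i$ is determined by $y_1,\dots,y_{i-1}$ and $\|D_i\|_{\mathrm{op}}\le b_i$. Moreover, $M_t=\sum_{i\le t}D_i^\top D_i$ satisfies $M_t\preceq I$ and*

$$
\|u_1\otimes u_2\otimes u_3\|_{M_t}^2\le\sum_{a=1}^3\|u_a\|^2\sum_{i\le t}b_i^2\prod_{a'\ne a}\langle x_i,u_{a'}\rangle^2 . \tag{3.1}
$$

*Proof.* Define $\mathcal A_iW=b_iW(x_i,x_i,\cdot)$ for symmetric $W$. Let $J_t=\sum_{i\le t}\mathcal A_i^\top\mathcal A_i$ and $P_t=(I+J_t)^{-1}$.

Given the first $i-1$ answers, $Y$ is Gaussian with covariance $P_{i-1}$. Its mean is $P_{i-1}\theta$ plus a known function of those answers. Subtract the known part from the $i$-th answer and multiply by $S_i^{-1/2}$, where $S_i=I+\mathcal A_iP_{i-1}\mathcal A_i^\top$. This gives $y_i$, with $D_i=S_i^{-1/2}\mathcal A_iP_{i-1}$.

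The Woodbury identity gives $D_i^\top D_i=P_{i-1}-P_i$. Hence $M_t=J_t(I+J_t)^{-1}$, which is dominated by both $I$ and $J_t$. Finally,

$$
\mathcal A_i\operatorname{Sym}(u_1\otimes u_2\otimes u_3)=\frac{b_i}3\sum_au_a\prod_{a'\ne a}\langle x_i,u_{a'}\rangle ,
$$

which gives (3.1). ∎

### 3.2 Parameters and Flat Vectors

Until the end of Section 6 we assume $1\le\lambda\le N^{1/4}/\ell^3$, where $\ell=\log N$. We consider a query algorithm with budget $T\le9N^2/(\lambda^3\ell^{10})$. Set

$$
\varepsilon=\frac{\lambda^2}{N^2},\qquad L=\frac1{\varepsilon N},\qquad s=\frac L{\ell^4},\qquad R=\sqrt{Ns},\qquad \tau=\frac{\ell^6}L .
$$

Since $sR=N^2\lambda^{-3}\ell^{-6}$, the assumptions give

$$
N\ell^4\le s^2,\quad s\le R\le N,\quad T\ell^4\le9sR,\quad \tau T\le9R\ell^{-2},\quad \varepsilon T\le9\ell^{-8}. \tag{3.2}
$$

We first work with a Gaussian spike, and return to the sphere in Section 6.3. Let $\gamma$ be $\mathcal N(0,I_N)$ conditioned on the ball $\mathcal B=\{\|u\|^2\le2N\}$. Put $\theta(u)=\sqrt\varepsilon\,u^{\otimes3}$, so that $\|\theta(u)\|\le N$ on $\mathcal B$. Under the *planted law* $\mathbb P$, we draw $g\sim\gamma$ and set $Y=\theta(g)+G$. The likelihood of a candidate $u$, relative to pure noise, is

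$$
Z_t(u)=\exp\Big(\langle F_t,\theta(u)\rangle-\tfrac12\|\theta(u)\|_{M_t}^2\Big),\qquad F_t=\sum_{i\le t}D_i^\top y_i .
$$

**Definition 3.4.** A vector $u$ is *$(t,K)$-flat* if $u=w+\tilde u$, where $\|w\|^2\le4s$ and $|\langle x_i,\tilde u\rangle|\le K$ for all $i\le t$.

**Lemma 3.5.** *If $u$ is $(t,3\ell)$-flat and $\|u\|^2\le2r$ for some $r\ge R$, then $\|u^{\otimes3}\|_{M_t}^2\le Csr^2$.*

*Proof.* We have $\|\tilde u\|^2\le Cr$, so $\|u^{\otimes3}-\tilde u^{\otimes3}\|^2\le Csr^2$. By (3.1) and (3.2), $\|\tilde u^{\otimes3}\|_{M_t}^2\le CrT\ell^4\le Csr^2$. ∎

### 3.3 Log-Concave Measures and Matrix Martingales

We call a probability measure *strongly log-concave* if it has density proportional to $e^{-U}$ on a convex body, with $U(u)-\|u\|^2/4$ convex. Such a measure satisfies the Poincaré inequality $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ for Lipschitz $f$. Its one-dimensional marginals deviate from their means by more than $r$ with probability at most $2e^{-r^2/4}$ [BGL14, Chapters 4 and 5].

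A probability measure on $\mathcal B$ is *tame* if it is within total variation distance $e^{-\ell^2/4}$ of a strongly log-concave measure supported in $\mathcal B$.

**Lemma 3.6.** *Let $\rho$ be tame, with mean $\bar u$, covariance $\Sigma$ and third central moment tensor $\mathsf T$. Then $\Sigma\preceq3I$ and $\|\mathsf T\|^2\le33N$. For each unit vector $v$, the probability $\rho(|\langle v,u-\bar u\rangle|>\ell)$ is negligible. Moreover,*

$$
\rho(u^{\otimes3})=\bar u^{\otimes3}+3\operatorname{Sym}(\bar u\otimes\Sigma)+\mathsf T. \tag{3.3}
$$

*Proof.* Identity (3.3) is the binomial expansion. Suppose first that $\rho$ is strongly log-concave, and put $\delta=u-\bar u$. Then $\Sigma\preceq2I$. For symmetric $B$,

$$
\operatorname{Var}(\delta^\top B\delta)\le8\,\mathbb E\|B\delta\|^2\le16\|B\|^2 .
$$

By Cauchy–Schwarz, each of the $N$ slices of $\mathsf T$ has squared norm at most $32$. Passing to a tame measure changes all these moments and probabilities negligibly, because $\mathcal B$ is bounded. ∎

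We also use a standard consequence of Lieb's concavity theorem [Tro11]. Let $\xi_j$ be i.i.d. $\mathcal N(0,1)$. Let $\Gamma_j$ be symmetric $N\times N$ matrices, with $\Gamma_j$ determined by $\xi_1,\dots,\xi_{j-1}$. Then for every real $\vartheta$,

$$
\mathbb E\operatorname{Tr}\exp\Big(\vartheta\sum_j\xi_j\Gamma_j-\frac{\vartheta^2}2\sum_j\Gamma_j^2\Big)\le N .
$$

Taking $\vartheta=\pm64\ell^2$, we obtain that with probability at least $1-2Ne^{-\ell^2}$,

$$
\pm\sum_j\xi_j\Gamma_j\preceq32\ell^2\sum_j\Gamma_j^2+\frac1{64}I. \tag{3.4}
$$

## 4 The Posterior of the Informed Observer

After the $i$-th answer, the informed observer receives the *hint* $(\zeta_i,\iota_i)$, where

$$
\zeta_i=\sqrt\tau\,b_i\langle x_i,g\rangle+\mathcal N(0,1),\qquad \iota_i=\mathbf 1\{|\langle x_i,g-\bar g_{i-1}\rangle|\le\ell\}.
$$

The Gaussian term is independent of everything else. The vector $\bar g_{i-1}$ is defined recursively as follows. Let $\mathcal F_t$ be generated by the first $t$ answers, and let $\mathcal G_t$ be generated by the first $t$ answers and hints. Let $\rho_t$ be the law of $g$ given $\mathcal G_t$, and let $\bar g_t$ be its mean. The algorithm never sees the hints. This section proves the following theorem.

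**Theorem 4.1 (Tameness of the Informed Posterior).** *For $1\le t\le n$, let $\mathcal E_t$ be the event that $\iota_1=\dots=\iota_t=1$ and $\bar g_{t-1}$ is $(t,\ell)$-flat. Then $\mathbb P(\mathcal E_t\text{ holds and }\rho_t\text{ is not tame})$ is negligible.*

On $\mathcal E_t$, the measure $\rho_t$ is supported on the convex body

$$
\mathcal C_t=\{u\in\mathcal B:\ |\langle x_i,u-\bar g_{i-1}\rangle|\le\ell\text{ for all }i\le t\}.
$$

There it has density proportional to $e^{-U}$, where

$$
U(u)=\tfrac12u^\top\Lambda_tu-\log Z_t(u)+(\text{a linear function of }u),\qquad \Lambda_t=I+\tau\sum_{i\le t}b_i^2x_ix_i^\top .
$$

By convexity $\bar g_{t-1}\in\mathcal C_{t-1}$, and hence $\bar g_{t-1}\in\mathcal C_t$. So on $\mathcal E_t$, for all $u,u'\in\mathcal C_t$,

$$
\max_{i\le t}|\langle x_i,u'-u\rangle|\le2\ell,\qquad\text{and }u\text{ is }(t,3\ell)\text{-flat}. \tag{4.1}
$$

### 4.1 The Residual at the Planted Vector

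Define the residual tensor, its contraction with $u$, and the size of this contraction:

$$
\Xi(u)=F_t-M_t\theta(u),\qquad \Gamma(u)=\sqrt\varepsilon\,\Xi(u)(u,\cdot,\cdot),\qquad \eta(u)=\big\|\Lambda_t^{-1/2}\Gamma(u)\Lambda_t^{-1/2}\big\|_{\mathrm{op}}.
$$

**Lemma 4.2.** $\mathbb P(\mathcal E_t\text{ holds and }\eta(g)>1/32)\le2Ne^{-\ell^2}$.

*Proof.* Condition on $g$. Then $\Xi(g)=\sum_{i\le t}D_i^\top\xi_i$, so $\Gamma(g)$ is a sum of the kind appearing in (3.4), indexed by the coordinates of the $\xi_i$. The sum $V$ of the squares of its coefficient matrices satisfies

$$
v^\top Vv=\varepsilon\sum_{j=1}^N\|g\otimes v\otimes e_j\|_{M_t}^2 .
$$

On $\mathcal E_t$ we have $g\in\mathcal C_t$, so (4.1) gives a decomposition $g=w+\tilde g$. Apply $M_t\preceq I$ to the part containing $w$, and (3.1) to the part containing $\tilde g$. This yields

$$
v^\top Vv\le C\varepsilon\Big(Ns\|v\|^2+T\ell^2\|v\|^2+N\ell^2\sum_{i\le t}b_i^2\langle x_i,v\rangle^2\Big)\le C\ell^{-4}\,v^\top\Lambda_tv,
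$$

where the last step uses (3.2). So on $\mathcal E_t$, inequality (3.4) implies $\pm\Gamma(g)\preceq(C\ell^{-2}+1/64)\Lambda_t\preceq\Lambda_t/32$. ∎

### 4.2 Convexity between Typical Points

The set $\mathcal D=\{u\in\mathcal C_t:\eta(u)\le1/16\}$ need not be convex, so a Hessian bound on it would not suffice. We compare pairs of its points directly.

**Lemma 4.3.** *On $\mathcal E_t$, for all $u,u'\in\mathcal D$,*

$$
U(u')\ge U(u)+\langle\nabla U(u),u'-u\rangle+\tfrac14\|u'-u\|^2 .
$$

*Proof.* Put $\delta=u'-u$ and $\Theta=\theta(u')-\theta(u)$. Then

$$
\log Z_t(u')-\log Z_t(u)=\langle\Xi(u),\Theta\rangle-\tfrac12\|\Theta\|_{M_t}^2 .
$$

Removing from $\Theta$ its part linear in $\delta$ leaves $\sqrt\varepsilon\operatorname{Sym}((2u+u')\otimes\delta\otimes\delta)$. Also $\Xi(u)=\Xi(u')+M_t\Theta$. Therefore

$$
\begin{aligned}
&\log Z_t(u')-\log Z_t(u)-\langle\nabla\log Z_t(u),\delta\rangle\\
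&\qquad=\delta^\top\big(2\Gamma(u)+\Gamma(u')\big)\delta+\sqrt\varepsilon\,\langle M_t\Theta,u'\otimes\delta\otimes\delta\rangle-\tfrac12\|\Theta\|_{M_t}^2\\
&\qquad\le\tfrac3{16}\,\delta^\top\Lambda_t\delta+\tfrac\varepsilon2\|u'\otimes\delta\otimes\delta\|_{M_t}^2 .
\end{aligned}
$$

Split $u'$ as in (4.1). Using $\|\delta\|^2\le8N$, $|\langle x_i,\delta\rangle|\le2\ell$ and (3.1), we get

$$
\varepsilon\|u'\otimes\delta\otimes\delta\|_{M_t}^2\le C\varepsilon N\Big(s\|\delta\|^2+\ell^2\sum_{i\le t}b_i^2\langle x_i,\delta\rangle^2\Big)\le C\ell^{-4}\,\delta^\top\Lambda_t\delta .
$$

So the remainder of $\log Z_t$ is at most $\frac14\delta^\top\Lambda_t\delta$. The quadratic part of $U$ contributes $\frac12\delta^\top\Lambda_t\delta$, and $\Lambda_t\succeq I$. ∎

### 4.3 Proof of Theorem 4.1

Let $\pi_0=\rho_t(\eta>1/32)$. By Lemma 4.2 and Markov's inequality, we may assume that $\pi_0\le e^{-\ell^2/2}$ on $\mathcal E_t$.

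Each coordinate of $\sum_{i\le t}D_i^\top\xi_i$ is a martingale with conditionally Gaussian increments of total variance at most $1$. So we may also assume $\|F_t\|\le N^2$. Then the cutoff $\chi=\min\{1,(2-32\eta)_+\}$ is $N^2$-Lipschitz on $\mathcal C_t$. It equals $1$ where $\eta\le1/32$ and vanishes outside $\mathcal D$.

Define

$$
\widehat U(z)=\sup_{u\in\mathcal D}\Big[U(u)+\langle\nabla U(u),z-u\rangle+\tfrac14\|z-u\|^2\Big].
$$

The function $\widehat U(z)-\|z\|^2/4$ is a supremum of affine functions. Hence the probability measure $\widehat\rho\propto e^{-\widehat U}\mathbf 1_{\mathcal C_t}$ is strongly log-concave. By Lemma 4.3, $\widehat U=U$ on $\mathcal D$, so $\widehat\rho$ and $\rho_t$ are proportional there.

It remains to show that $\widehat\rho$ puts almost all its mass on $\mathcal D$. Cauchy–Schwarz gives $\widehat\rho(\chi)^2\le\widehat\rho(\mathcal D)\,\widehat\rho(\chi^2)$. The Poincaré inequality then gives

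$$
\big(1-\widehat\rho(\mathcal D)\big)\,\widehat\rho(\chi^2)\le\operatorname{Var}_{\widehat\rho}\chi\le2\,\widehat\rho(\|\nabla\chi\|^2).
$$

The integrals of $\chi^2$ and $\|\nabla\chi\|^2$ involve only $\mathcal D$. By proportionality, we may replace $\widehat\rho$ by $\rho_t$ in both. This gives $(1-\widehat\rho(\mathcal D))(1-\pi_0)\le2N^4\pi_0$.

The two measures agree after conditioning on $\mathcal D$. So their total variation distance is at most $\pi_0+4N^4\pi_0\le e^{-\ell^2/4}$. ∎

## 5 Reverse Planting for the Informed Observer

Let $\mathcal Z_t$ be the product, over $i\le t$, of the conditional density of $y_i$ given $\mathcal G_{i-1}$ with respect to $\mathcal N(0,I_N)$. It measures how much better than pure noise the informed observer predicts the answers.

Define the *move times* by $t_0=0$ and $t_r=\min\{t>t_{r-1}:\|\bar g_t-\bar g_{t_{r-1}}\|\ge\sqrt s\}$. Let $\mathsf N_t$ be the number of $r\ge1$ with $t_r\le t$, and put $q=\lceil R/s\rceil$. We call a history *regular up to time $t$* if $\mathsf N_t\le q$ and, for all $1\le i\le t$,

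$$
\rho_i\text{ is tame},\qquad \|\bar g_i\|^2\le2R,\qquad \|\bar g_i-\bar g_{i-1}\|\le1,\qquad |\log\mathcal Z_i|\le\frac s{200}+1 .
$$

**Theorem 5.1 (Flatness of the Informed Mean).** *For every $t\le n$, the $\mathbb P$-probability that the history is regular up to time $t$ and $\bar g_t$ is not $(t+1,\ell)$-flat is negligible.*

### 5.1 The Null Law

Let $k_i(u)$ be the likelihood of the $i$-th hint when $g=u$. Let $\bar k_i$ be the conditional density of that hint given $\mathcal G_{i-1}$ and $y_i$. By Bayes' rule,

$$
\rho_t(du)=\frac{Z_t(u)}{\mathcal Z_t}\prod_{i\le t}\frac{k_i(u)}{\bar k_i}\ \gamma(du). \tag{5.1}
$$

Define the *null law* on $\mathcal G_n$ by $d\mathbb Q=d\mathbb P/\mathcal Z_n$. Under $\mathbb Q$, each $y_i$ is standard Gaussian and independent of $\mathcal G_{i-1}$. Given all the answers, the hints are drawn one after another from the densities $\bar k_i$. Integrating (5.1) over the hints therefore gives the inequality of measures

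$$
\mathbb E_{\mathbb Q}[\mathcal Z_t\,\rho_t\mid\mathcal F_n]\le Z_t\,\gamma. \tag{5.2}
$$

The conditioning in (5.2) includes answers that arrive after time $t$. This is what lets us follow one population of hint sequences through time.

### 5.2 A Replica Inequality

For a probability measure $\nu\ll\gamma$ with mean $\bar\nu$, define

$$
\operatorname{Ent}_t(\nu)=\int\log\frac{d\nu}{Z_t\,d\gamma}\,d\nu .
$$

**Lemma 5.2 (Replica Inequality).** *For every integer $p\ge2$ there is a positive $(\mathcal F_t)$-adapted process $W_t$ with $W_0\le e^{N+p}$ that is a $(\mathcal G_t)$-martingale under $\mathbb Q$ and satisfies, for all $t$ and all $\nu$,*

$$
\|\bar\nu\|^2\le2p\,\|\nu(\theta)\|_{M_t}^2+\frac4{p-1}\big(\log W_t+p\operatorname{Ent}_t(\nu)\big). \tag{5.3}
$$

*Proof.* Define

$$
W_t=\int\prod_{a=1}^pZ_t(u_a)\ \exp\bigg(\sum_{a<b}\Big[\frac{\langle u_a,u_b\rangle}{2p}-\langle\theta(u_a),M_t\theta(u_b)\rangle\Big]\bigg)\,d\gamma^{\otimes p}.
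$$

The time-dependent part of the integrand is $\exp(\langle F_t,\Theta\rangle-\frac12\|\Theta\|_{M_t}^2)$ with $\Theta=\sum_a\theta(u_a)$. This is a $\mathbb Q$-martingale, and hence so is $W_t$.

We have $\sum_{a<b}\langle u_a,u_b\rangle\le\frac12\|\sum_au_a\|^2$, and $\gamma$ is at most twice the standard Gaussian measure. Hence $W_0\le2^p\,2^{N/2}$.

Changing measure to $\nu^{\otimes p}$ and applying Jensen's inequality gives

$$
\log W_t\ge\binom p2\Big(\frac{\|\bar\nu\|^2}{2p}-\|\nu(\theta)\|_{M_t}^2\Big)-p\operatorname{Ent}_t(\nu),
$$

which rearranges to (5.3). ∎

### 5.3 From Linear Tails to Overlaps

The right side of (5.3) involves a third moment tensor. The next lemma controls such a tensor using only one-dimensional tails. It is similar in spirit to the reweighting arguments of [BKS17].

**Lemma 5.3.** *Put $\Delta=10q\ell$. Let $v$ be a random vector with $\|v\|^2\le2R$, such that $\Pr(\langle e,v\rangle>3\sqrt s)\le e^{-\Delta}$ for every unit vector $e$. If $v'$ is an independent copy of $v$, then $\mathbb E|\langle v,v'\rangle|^3\le Cs^3$.*

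*Proof.* Take independent copies $v_0,\dots,v_q$. The unit sphere of a space of dimension at most $q$ has a $\frac12$-net of size at most $5^q$. So, except with probability $(q+1)5^qe^{-\Delta}$, each $v_a$ has projection of norm at most $6\sqrt s$ on the span of the others.

Suppose this holds, and let $\mu$ be the operator norm of the Gram matrix of $v_0,\dots,v_q$. For each $a$,

$$
\sum_{b\ne a}\langle v_a,v_b\rangle^2\le36s\mu .
$$

Bound the off-diagonal part of the Gram matrix by its Frobenius norm. This gives $\mu\le2R+\sqrt{36(q+1)s\mu}$, and so $\mu\le4R+36(q+1)s\le76qs$. It follows that $\min_{b\ge1}|\langle v_0,v_b\rangle|\le53s$.

Now let $\pi=\Pr(|\langle v,v'\rangle|>53s)$. By Jensen's inequality, the minimum exceeds $53s$ with probability at least $\pi^q$. Hence $\pi^q\le(q+1)5^qe^{-\Delta}$, which gives $\pi\le10N^{-10}$. Since $|\langle v,v'\rangle|\le2N$ always, the lemma follows. ∎

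### 5.4 Proof of Theorem 5.1

Take $p=\lceil64N/s\rceil$ in Lemma 5.2. By the maximal inequality, with $\mathbb Q$-probability at least $1-e^{-N}$ the answers satisfy $\log W_i\le2N+p$ for all $i$. Fix such answers $y_1,\dots,y_n$. All the queries are then fixed, and only the hints are random.

The *signature* of a regular history is the list of its move times up to $t$, followed by $t$ itself. There are at most $(n+1)^{q+1}=e^{o(s)}$ signatures. Fix one, written $0=i_0\le i_1\le\dots\le i_J=t$ with $J\le q+1$. Let $\kappa$ be the measure $\mathbb Q(\cdot\mid\mathcal F_n)$ restricted to regular histories with this signature. On these histories, $\|\bar g_{i_r}-\bar g_{i_{r-1}}\|\le2\sqrt s$ for all $r$.

Put $j_r=s/40-r\Delta$. By (3.2), $(q+1)\Delta\le C\ell N/s=o(s)$. We claim that for $0\le r\le J$ and every unit vector $e$,

$$
\kappa\big(\langle e,\bar g_{i_r}\rangle>\sqrt s\big)\le e^{-j_r}. \tag{5.4}
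$$

This is trivial for $r=0$, since $\bar g_0=0$. Assume it for $r-1$, and write $i=i_r$. By the bound on the increments,

$$
\kappa\big(\langle e',\bar g_i\rangle>3\sqrt s\big)\le e^{-j_{r-1}}\quad\text{for every unit vector }e'.
$$

Suppose that the event $E$ in (5.4) has $\kappa(E)>e^{-j_r}$. Let $\kappa'$ be $\kappa$ conditioned on $E$, and put $\nu=\mathbb E_{\kappa'}[\rho_i]$. We estimate the three quantities in (5.3).

*The mean.* By the definition of $E$, we have $\|\bar\nu\|^2>s$.

*The entropy.* Regularity gives $\mathcal Z_i\ge e^{-s/200-1}$. By (5.2), $\nu\le e^{j_r+s/200+1}Z_i\gamma$. Hence $\operatorname{Ent}_i(\nu)\le3s/100+1$.

*The third moment.* Under $\kappa'$, the vector $\bar g_i$ satisfies the hypothesis of Lemma 5.3. Let $(v,\Sigma)$ and $(v',\Sigma')$ be independent copies of the mean and covariance of $\rho_i$ under $\kappa'$. Lemmas 5.3 and 3.6 give

$$
\|\mathbb E\,v^{\otimes3}\|^2=\mathbb E\langle v,v'\rangle^3\le Cs^3,\qquad \|\mathbb E\,v\otimes\Sigma\|^2=\mathbb E\big[\langle v,v'\rangle\langle\Sigma,\Sigma'\rangle\big]\le CNs .
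$$

By (3.3) and $M_i\preceq I$,

$$
\|\nu(\theta)\|_{M_i}^2\le C\varepsilon(s^3+Ns)\le C\varepsilon s^3 .
$$

The last step uses $N\le s^2$, which is available only below the algorithmic threshold.

Substituting the three estimates into (5.3), and using $4/(p-1)\le8/p$, gives

$$
s<C\varepsilon Ns^2+\frac{16N}p+\frac{24s}{100}+16\le\Big(\frac{49}{100}+o(1)\Big)s .
$$

This contradiction proves (5.4).

We now deduce flatness. Consider all subspaces spanned by at most $q'=\lceil4s/\ell^2\rceil+1$ of the vectors $x_1,\dots,x_{t+1}$. Their unit spheres have $\frac12$-nets of total size at most $(5(n+2))^{q'}=e^{o(s)}$. Apply (5.4) with $r=J$, and take a union bound over the nets and the signatures. Outside a set of regular histories of conditional probability $e^{-s/50}$, the projection of $\bar g_t$ on every such subspace has squared norm at most $4s$.

On such a history, run orthogonal matching pursuit [PRK93], starting from the zero subspace. Let $w$ be the projection of $\bar g_t$ on the current subspace. While some $i\le t+1$ has $|\langle x_i,\bar g_t-w\rangle|>\ell$, add $x_i$ to the subspace. Each step increases $\|w\|^2$ by more than $\ell^2$. So the procedure stops after fewer than $q'$ steps, with $\|w\|^2\le4s$. Thus $\bar g_t$ is $(t+1,\ell)$-flat.

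The event in the theorem therefore has $\mathbb Q$-probability at most $e^{-s/50}+e^{-N}$. It belongs to $\mathcal G_t$, and on it the likelihood ratio $\mathcal Z_t$ is at most $e^{s/200+1}$. Since $\sqrt N\le s\le N$, its $\mathbb P$-probability is negligible. ∎

## 6 The Lower Bound below the Algorithmic Threshold

We now prove the formal version of Theorem 1.1.

**Theorem 6.1 (No Warm Start below the Threshold).** *Fix $A$, and let $1\le\lambda\le N^{1/4}/\log^3N$. For uniform $x^\star$, every steered Langevin algorithm of cost at most $N^2/(\lambda^3\log^{10}N)$ satisfies*

$$
\Pr\Big[|m(\widehat x)|>\frac4{\lambda\log^2N}\Big]=o(1).
$$

*The same holds for $\widehat x=\sqrt Nx_{n+1}$ for every query algorithm with nine times this budget.*

We use two $(\mathcal G_t)$-stopping times. Let $\sigma$ be the first $t$ such that

$$
\|\bar g_t\|^2>R,\quad\text{or}\quad|\log\mathcal Z_t|>\frac s{200},\quad\text{or}\quad\mathsf N_t=q,\quad\text{or}\quad t=n .
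$$

Let $\sigma'$ be the first $t\ge1$ at which one of the following fails, with $\sigma'=\infty$ if there is none.

- **(a)** $\iota_t=1$, $\|\bar g_t-\bar g_{t-1}\|\le1$ and $|\log\mathcal Z_t-\log\mathcal Z_{t-1}|\le1$.
- **(b)** $\rho_t$ is tame.
- **(c)** $\bar g_t$ is $(t+1,\ell)$-flat.

Conditions (b) and (c) hold at $t=0$.

### 6.1 Propagating Tameness and Flatness

**Lemma 6.2.** *$\mathbb P(\sigma'\le\sigma)$ is negligible.*

*Proof.* Fix $1\le t\le n$ and work on the event $\{\sigma\wedge\sigma'\ge t\}$. Since $\rho_{t-1}$ is tame, the slab defining $\iota_t$ has $\rho_{t-1}$-probability negligibly close to one. So, outside a negligible event, $\iota_t=1$ and $\|y_t\|,|\zeta_t|\le N$.

For every candidate in $\mathcal B$, the means of $y_t$ and $\zeta_t$ have norm at most $N^{-4}$, because $b_t\le N^{-5}$. Their likelihood ratios against pure noise are therefore $1+O(N^{-3})$, uniformly on $\mathcal B$. Hence $\mathcal Z_t/\mathcal Z_{t-1}=1+O(N^{-3})$, and the total variation distance between $\rho_t$ and $\rho_{t-1}$ is $O(N^{-3})$. This proves (a).

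Given (a), the event $\mathcal E_t$ holds, so Theorem 4.1 gives (b) outside a negligible event. Given (a), (b) and $\sigma\ge t$, the history is regular up to time $t$. So Theorem 5.1 gives (c) outside a negligible event. Summing over $t\le n$ completes the proof. ∎

### 6.2 The Information Collected before Stopping

**Lemma 6.3.** *With probability $1-O(\ell^{-2})$, we have $\sigma=n<\sigma'$.*

*Proof.* Put $\varsigma=\sigma\wedge\sigma'$. On $\{\sigma<\sigma'\}$, the measure $\rho_\varsigma$ is tame, and its mean is $(\varsigma,\ell)$-flat with squared norm at most $2R$. Lemmas 3.5 and 3.6 then give

$$
\|\rho_\varsigma(\theta)\|_{M_\varsigma}^2\le C\varepsilon(sR^2+NR)\le C\varepsilon sR^2=Cs\ell^{-4}.
$$

This quantity never exceeds $N^2$, so Lemma 6.2 yields

$$
\mathbb E\|\rho_\varsigma(\theta)\|_{M_\varsigma}^2\le Cs\ell^{-4}. \tag{6.1}
$$

We now bound the probabilities of the three ways of stopping early.

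*The likelihood ratio.* Given $\mathcal G_{i-1}$, the $\chi^2$-divergence of the law of $y_i$ from $\mathcal N(0,I_N)$ equals

$$
\iint e^{\langle D_i\theta(u),D_i\theta(u')\rangle}\,d\rho_{i-1}^{\otimes2}-1\le\|D_i\rho_{i-1}(\theta)\|^2+(b_iN)^4 .
$$

Here we used $e^a\le1+a+a^2$ for $|a|\le1$. The error terms $(b_iN)^4$ sum to at most $1$.

On $\{i\le\varsigma\}$ we have $\rho_{i-1}(\theta)=\mathbb E[\rho_\varsigma(\theta)\mid\mathcal G_{i-1}]$. Relative entropy is at most $\chi^2$-divergence, so Jensen's inequality and (6.1) give

$$
0\le\mathbb E\log\mathcal Z_\varsigma\le1+\mathbb E\sum_{i\le\varsigma}\|D_i\rho_\varsigma(\theta)\|^2\le Cs\ell^{-4}.
$$

Since $\mathbb E[1/\mathcal Z_\varsigma]=1$, the negative part of $\log\mathcal Z_\varsigma$ has mean at most $1$. Markov's inequality gives $\mathbb P(|\log\mathcal Z_\varsigma|>s/200)=O(\ell^{-4})$.

*The mean.* By (5.1),

$$
\mathbb E\operatorname{Ent}_\varsigma(\rho_\varsigma)=\mathcal I-\mathbb E\log\mathcal Z_\varsigma,\qquad \mathcal I=\mathbb E\sum_{i\le\varsigma}\log\frac{k_i(g)}{\bar k_i}.
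$$

Given $\mathcal G_{i-1}$, the mean of the $i$-th summand is the mutual information between $g$ and $(\zeta_i,\iota_i)$ conditional on $y_i$. This is at most $\frac12\tau b_i^2\operatorname{Var}_{\rho_{i-1}}\langle x_i,g\rangle$ plus the entropy of $\iota_i$. For $i\le\varsigma$ the measure $\rho_{i-1}$ is tame, so the variance is at most $3$ and the entropy is negligible. Hence $\mathcal I\le\frac32\tau T+1\le CR\ell^{-2}$.

Apply Lemma 5.2 with $p=\lceil\ell^2N/R\rceil$ and $\nu=\rho_\varsigma$. Optional stopping under $\mathbb Q$ gives $\mathbb E[W_\varsigma/\mathcal Z_\varsigma]=W_0$. By Jensen's inequality, $\mathbb E\log W_\varsigma\le N+p+\mathbb E\log\mathcal Z_\varsigma$. Taking expectations in (5.3), and using (6.1) and $\mathbb E\log\mathcal Z_\varsigma\ge0$, we obtain

$$
\mathbb E\|\bar g_\varsigma\|^2\le Cps\ell^{-4}+\frac8p(N+p+p\,\mathcal I)\le CR\ell^{-2}.
$$

The last step uses $Ns=R^2$. Hence $\mathbb P(\|\bar g_\varsigma\|^2>R)=O(\ell^{-2})$.

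*The number of moves.* The process $\bar g_t$ is a bounded martingale starting at $0$. Its increments between the times $t_r\wedge\varsigma$ are orthogonal, so $s\,\mathbb E\,\mathsf N_\varsigma\le\mathbb E\|\bar g_\varsigma\|^2$. Since $q\ge R/s$, this gives $\mathbb P(\mathsf N_\varsigma\ge q)=O(\ell^{-2})$.

These three bounds and Lemma 6.2 prove the claim. ∎

### 6.3 Proof of Theorem 6.1

By Lemma 3.2, it suffices to treat query algorithms. On the event of Lemma 6.3, $\rho_n$ is tame and $\bar g_n$ is $(n+1,\ell)$-flat. Moreover, both $g$ and $\bar g_n$ lie in $\mathcal C_n$, so $g$ is $(n,3\ell)$-flat. By Lemma 3.6, and by Lemma 3.5 with $r=N$, the following hold with $\mathbb P$-probability $1-o(1)$:

$$
|\langle x_{n+1},g\rangle|\le2\sqrt s+2\ell,\qquad \|\theta(g)\|_{M_n}^2\le C\varepsilon sN^2=CN\ell^{-4}. \tag{6.2}
$$

It remains to replace $g$ by $x^\star=\sqrt Ng/\|g\|$, which is uniform on $\mathcal S_N$. We have $\theta(x^\star)=(1+a)\theta(g)$, where $a=(N/\|g\|^2)^{3/2}-1$. With probability $1-o(1)$, $|a|\le\ell/\sqrt N$.

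Let $\mathbb P^\star$ be the joint law of $g$ and the answers when $Y=\theta(x^\star)+G$. By Lemma 3.3,

$$
\log\frac{d\mathbb P^\star}{d\mathbb P}=a\sum_{i\le n}\langle D_i\theta(g),\xi_i\rangle-\frac{a^2}2\|\theta(g)\|_{M_n}^2 .
$$

By (6.2), $a^2\|\theta(g)\|_{M_n}^2$ tends to zero in $\mathbb P$-probability. Given $g$, the first term is a martingale with this predictable quadratic variation, so it also tends to zero in probability. Scheffé's lemma now shows that $\mathbb P^\star$ and $\mathbb P$ are at total variation distance $o(1)$.

The first bound in (6.2) therefore holds under $\mathbb P^\star$ with probability $1-o(1)$. Dividing it by $\|g\|=(1+o(1))\sqrt N$ gives $|m(\sqrt Nx_{n+1})|\le4\sqrt{s/N}=4/(\lambda\ell^2)$. ∎

## 7 Recovery below the Algorithmic Threshold

Finally, we prove the formal version of Theorem 1.2.

**Theorem 7.1 (Recovery by Exhaustive Search on a Block).** *There are constants $A$ and $C$ such that the following holds for $C\le\lambda\le N^{1/4}$. Some steered Langevin algorithm with $\beta=1$ runs for time at most $CN^2/\lambda^{8/3}$ and satisfies $m(\widehat x)\ge1-C\lambda^{-2/3}$ with probability $1-o(1)$.*

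*Proof.* Write $v=x^\star/\sqrt N$. To *probe* a unit vector $x$, restart the dynamics at $\sqrt Nx$ at the beginning of each of $1/h$ slots of length $h$. Sum the displacements over these slots and apply $Q_x$. By (1.1), the result is

$$
Q_x\big(3Y(x,x,\cdot)+z\big)+\text{error},\qquad z\sim\mathcal N(0,I_N).
$$

On the event $\|Y\|\le N^2$, the coefficients of (1.1) are polynomially bounded and polynomially Lipschitz. So the error has second moment at most $N^Ch$. Take $h$ to be a large negative power of $N$. Then, with high probability, all errors are below $N^{-10}$, and they do not affect any estimate that follows.

Let $d=\lceil C_1N\lambda^{-4/3}\rceil$ for a large constant $C_1$. We take the lower bound on $\lambda$ large in terms of $C_1$. Partition the coordinates into blocks $I_1,I_2,I_3$ with $|I_1|=|I_2|=d\le N/4$. Let $v_j$ be the normalized restriction of $v$ to $I_j$.

Probe $(e_a\pm e_b)/\sqrt2$ for all $a\in I_1$ and $b\in I_2$. This takes time $2d^2=O(N^2\lambda^{-8/3})$. For each pair $(a,b)$, subtract the two results and keep the coordinates in $I_3$. After rescaling by a constant, we obtain

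$$
\mathcal T=\mu\,v_1\otimes v_2\otimes v_3+\mathcal W,
$$

where $\mathcal W$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $v$. With high probability $\mu\asymp\lambda d/\sqrt N$. In particular, $\mu\le\sqrt N$ and $\mu^2\asymp C_1^{3/2}\sqrt{Nd}$.

Gaussian and $\chi^2$ tail bounds, with a union bound over $\frac14$-nets, show that with high probability all unit vectors $u_1,u_2\in\mathbb R^d$ satisfy

$$
\big|\,\|\mathcal W(u_1,u_2,\cdot)\|^2-|I_3|\,\big|\le C\sqrt{Nd},\qquad |\mathcal W(u_1,u_2,v_3)|\le C\sqrt d .
$$

Nets suffice because, on the spheres, the first expression is a quadratic form in each argument and the second is bilinear. Therefore

$$
\|\mathcal T(u_1,u_2,\cdot)\|^2=|I_3|+\mu^2\langle u_1,v_1\rangle^2\langle u_2,v_2\rangle^2+O(\sqrt{Nd}).
$$

Maximize the left side by exhaustive search over a pair of $\frac14$-nets. If $C_1$ is large, the maximizer satisfies $\langle u_1,v_1\rangle^2\langle u_2,v_2\rangle^2\ge1/2$. The vector $\mathcal T(u_1,u_2,\cdot)$ then has norm $\asymp\sqrt N$, and its component along $v_3$ has size $\asymp\mu$. Its normalization $x$, padded with zeros, therefore satisfies $|\langle x,v\rangle|\asymp\lambda^{-1/3}$.

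Finally, probe $x$. Another net argument shows that, with high probability, $\|G(u,u,\cdot)\|\le C\sqrt N$ for all unit vectors $u$. So the result is $3\lambda\sqrt N\langle x,v\rangle^2Q_xv$ plus a vector of norm $O(\sqrt N)$. The coefficient of $Q_xv$ is positive and of order $\lambda^{1/3}\sqrt N$, and $\|Q_xv-v\|=O(\lambda^{-1/3})$. Hence the direction of the result is within $O(\lambda^{-1/3})$ of $v$. Rescaling it to $\mathcal S_N$ gives $m(\widehat x)\ge1-O(\lambda^{-2/3})$. ∎
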